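# Under ETH, Lattice MRFs with Bounded-Ratio Potentials Have a Polynomial-Time Approximation Scheme Exactly up to Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast-PD minimizes an MRF energy within a constant factor whenever the distance function vanishes only on equal labels. We determine the time needed to replace this factor by $1+\varepsilon$ on a cubic lattice with $n$ nodes and fixed dimension $D$. We assume that the singleton potentials are nonnegative and that all nonzero pairwise costs lie within a ratio $K$ of each other. For fixed $K$, $\varepsilon$ and number of labels, a deterministic algorithm runs in time $n\exp((\log n)^{(D-2)/2+o(1)})$. For $D=4$ we sharpen this to polynomial time, even when the number of labels is part of the input. For every $D\ge5$, the Exponential Time Hypothesis (ETH) implies that the exponent $(D-2)/2$ cannot be lowered. This holds for some constants $K$ and $\varepsilon>0$, with only four labels and a truncated quadratic distance. Under ETH, polynomial-time approximation schemes for this class therefore exist precisely when $D\le4$. Both algorithms also apply to dynamic MRFs.

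**Key-words:** Markov Random Fields, Fast-PD, Approximation Schemes, Sets of Finite Perimeter, Dynamic MRFs

## 1 Introduction

Many vision problems ask for a labeling $\mathbf x$ of the nodes of a graph, with labels from a set $\mathcal L$, that minimizes

$$\sum_{p\in\mathcal V}\mathfrak c_p(x_p)+\sum_{(p,q)\in\mathcal E}w_{pq}\,d(x_p,x_q).\tag{1}$$

For a metric $d$, the α-expansion algorithm [7] comes within a factor $2d_{\max}/d_{\min}$ of the optimum. Komodakis, Tziritas and Paragios [19] obtain the same factor with Fast-PD, assuming only that $d\ge0$ and that $d(a,b)=0$ exactly when $a=b$. Their examples include the truncated quadratic distance, which is not a metric.

Linear programming gives better factors for particular distances [9, 17]. On general graphs, however, even the Potts model is APX-hard [10]. The graphs of vision are much more special: they are lattices, of dimension two for images, three for volumes, and four for sequences of volumes. Moreover, the per-instance ratios reported in [19] are close to 1. This suggests two questions:

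- On a lattice, can the factor of Fast-PD be replaced by $1+\varepsilon$ in polynomial time?
- If this depends on the dimension, where is the boundary, and how much time is needed beyond it?

Approximation schemes are known on planar graphs for multiway cut [4] and for the maximization form of (1) [14]. With unrestricted potentials, planar minimization is exp-APX-complete [21]. We know of no published scheme for (1) in dimension $D\ge3$. Cutting the lattice into blocks of constant size loses an additive $\varepsilon n$, which is too much: the optimum may be just the area of one interface, about $n^{1-1/D}$.

We answer both questions for instances whose nonzero pairwise costs lie within a constant ratio.

**A scheme in every dimension:** For a fixed number of labels, ratio $1+\varepsilon$ is reached in time $n\exp((\log n)^{(D-2)/2+o(1)})$.

**Polynomial time in dimension four:** In the critical case $D=4$, regularity theory for almost minimal surfaces removes the $o(1)$.

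**A matching lower bound:** For $D\ge5$ and a suitable constant ratio, ETH excludes any smaller exponent at some fixed $\varepsilon$. In particular, it excludes a polynomial-time approximation scheme (PTAS).

**Dynamic MRFs:** After a change to one potential, both algorithms redo only about a $1/n$ fraction of their work bound.

Section 2 states the results. Section 3 describes the algorithm, and sections 4 and 5 treat single and dynamic MRFs. We conclude in section 6. Appendices A and B contain the geometric estimates, and appendix C contains the lower bound.

## 2 Lattice MRFs with bounded ratio

Let $\mathcal V=\{0,\dots,\ell-1\}^D$, $n=\ell^D$, $k=|\mathcal L|$ and $m=D-1$. Edges join nodes at distance 1 and are oriented towards the larger coordinate. We allow the more general energy

$$E(\mathbf x)=\sum_p\mathfrak c_p(x_p)+\sum_{e=(p,q)}\theta_e(x_p,x_q),\qquad \mathfrak c_p\ge0 .$$

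An instance has *ratio $K$* if $\theta_e(a,a)=0$ and $1/K\le\theta_e(a,b)\le1$ for all $a\ne b$. After scaling, (1) has ratio $K=w_{\max}d_{\max}/(w_{\min}d_{\min})$. Neither symmetry nor the triangle inequality is required.

Let $\operatorname{Per}(\mathbf x)$ be the number of edges whose ends have different labels. Then

$$\operatorname{Per}(\mathbf x)\le K\,E(\mathbf x).\tag{2}$$

Time counts arithmetic operations. Constants written as $C$ or $O(\cdot)$ depend only on $D$, unless stated otherwise.

**Theorem 1.** *Fix $D\ge2$ and let $0<\varepsilon\le1/2$. For instances of ratio $K$, a deterministic algorithm finds a $(1+\varepsilon)$-approximate labeling in time $nT$, where*

$$\log T=O\Big(k\,(K/\varepsilon)^{D-1}(\log n)^{(D-2)/2}\,\log^2\big((K/\varepsilon)\log n\big)\Big).$$

**Theorem 2.** *For $D=4$, the same holds with $T=(kn)^{O((K/\varepsilon)^3)}$.*

**Theorem 3.** *Assume ETH and fix $D\ge5$. There are constants $\varepsilon_0>0$ and $W_0$ such that, for every $\delta>0$, no algorithm running in time $\exp((\log n)^{(D-2)/2-\delta})$ approximates (1) within $1+\varepsilon_0$. This holds with*

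$$\mathcal L=\{0,1,2,3\},\qquad d(a,b)=\min\{(a-b)^2,6\},$$

*integer weights in $[1,W_0]$, and singleton potentials that only forbid labels.*

**Corollary.** *Under ETH, $D$-dimensional lattice MRFs have a PTAS for every fixed $k$ and $K$ if and only if $D\le4$.*

Several ideas come from earlier work.

- The recursion follows Arora's shifted dissection [2]. Patterns play the role of his portals.
- The square-summability of flatness over scales is due to Dorronsoro [12] and Jones [16]. Our version uses the Gaussian calculus of Bakry and Ledoux [3], and is related to [23, 24].
- Appendix B uses TV-$L^1$ filtering [8], iterated in the manner of [1], and the nets of Birman and Solomjak [6].
- The nested alternatives in appendix C are inspired by Laakso's construction [20].

Both the upper and the lower bound use the following trace inequality.

**Lemma 1.** *Every labeling $z$ of a cube in $\mathbb Z^m$ uses some label $a_0$ with the following property. At most $2m\operatorname{Per}(z)$ pairs (facet, node on that facet) have a node label other than $a_0$.*

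*Proof.* Let the side be $s$. Choose $p$ uniformly on a facet and $q$ uniformly in the cube. Walk from $p$ to $q$ by correcting one coordinate at a time, starting with the normal coordinate. Each edge is used with probability at most $s^{1-m}$. So on average over $q$, at most $\operatorname{Per}(z)$ nodes of the facet have a label other than $z_q$. Sum over the $2m$ facets and take the best $q$. □

## 3 Optimization over interface patterns

In this section $\ell=2^J$, and the only assumption on the pairwise potentials is $0\le\theta_e\le1$.

### 3.1 Patterns

A *layer* consists of the nodes with one coordinate fixed. The *wall* $(i,t)$ consists of the edges from layer $t-1$ to layer $t$ in direction $i$. We identify both with $\{0,\dots,\ell-1\}^m$.

A *level-$j$ window* is a cube in $\mathbb Z^m$ with side $2^{j+2}$ and lower corner in $2^{j+1}\mathbb Z^m$. Every box with sides at most $2^{j+1}$ lies in such a window.

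A *pattern system of accuracy $\Lambda$ and size $\Pi$* provides, for each $j<J$, at most $\Pi$ labelings of a level-$j$ window. These are the *level-$j$ patterns*, and they are translated to all windows of that level. We require two properties.

1. The patterns have short descriptions, which can be listed, and evaluated at any one node, in time $(k\Lambda J\Pi)^{O(1)}$.
2. For every labeling $z$ of a layer, there are labelings $z^0,\dots,z^{J-1}$ of $\mathbb Z^m$ such that $z^j$ is a level-$j$ pattern on every level-$j$ window, and

$$\sum_{j<J}2^{-j}\operatorname{dist}(z,z^j)\le C\operatorname{Per}(z)/\Lambda .\tag{3}$$

Here dist counts the nodes of the layer at which two labelings differ. Note that (3) bounds the error summed over all levels.

### 3.2 The recursion

Let $R$ be the least power of two with $R\ge J\Lambda$, and put $h_j=\max\{1,2^j/R\}$. A *level-$j$ box* is a product of integer intervals $[u_i,v_i)\subseteq[0,\ell)$, each of length at most $2^j$ and with endpoints divisible by $h_j$. Thus $\mathcal V$ is a level-$J$ box, and the level-0 boxes are single nodes.

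A *boundary condition* $\beta$ for a box concerns its sides that are not on the boundary of $\mathcal V$. To each such side it assigns a level, a window containing that side, and a pattern. This gives a label $\sigma_e$ to every edge $e$ that crosses the boundary of the box. For a single node, define

$$U_0(\{p\},\beta)=\min_a\Big\{\mathfrak c_p(a)+\sum_{e=(p,q)}[a\ne\sigma_e]+\sum_{e=(q,p)}\theta_e(\sigma_e,a)\Big\}.$$

To split a level-$(j+1)$ box $Q$, choose a shift $s\in\{0,h_j,\dots,2^j-h_j\}$. Cut $Q$ along all walls $(i,t)$ that pass through it and satisfy $t\equiv s \pmod{2^j}$. There are at most $2D$ such walls, and the pieces are level-$j$ boxes.

For each of these walls, fix a level-$j$ window containing its part inside $Q$, and choose a pattern on that window. Together with $\beta$, these choices give each piece $Q'$ a boundary condition $\beta'$. Define

$$U_{j+1}(Q,\beta)=\min_{\text{shift, patterns}}\ \sum_{Q'}U_j(Q',\beta').\tag{4}$$

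The algorithm fills these tables bottom-up. It then reads off a labeling $\mathbf x$ by following the minimizing choices from $\mathcal V$ downwards.

**Theorem 4.** *Given a pattern system of accuracy $\Lambda$ and size $\Pi$, the algorithm takes time $n(k\Lambda J\Pi)^{O(1)}$. For every labeling $\mathbf z$,*

$$E(\mathbf x)\le U_J(\mathcal V)\le E(\mathbf z)+C\operatorname{Per}(\mathbf z)/\Lambda .$$

*Proof.* A node lies in at most $R^{2D}$ boxes of each level. A box has at most $(2^mJ\Pi)^{2D}$ boundary conditions, and (4) compares at most $R\Pi^{2D}$ choices. This gives the running time.

Call a complete set of choices in (4) a *plan*. A plan cuts every edge exactly once, and both ends of the edge see the same label $\sigma_e$. So $U_J(\mathcal V)$ is the minimum, over plans and labelings, of the energy in which each $\theta_e(x_p,x_q)$ is replaced by the middle term of

$$\theta_e(x_p,x_q)\le[x_p\ne\sigma_e]+\theta_e(\sigma_e,x_q)\le\theta_e(x_p,x_q)+2[x_p\ne\sigma_e].\tag{5}$$

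The left inequality gives $E(\mathbf x)\le U_J(\mathcal V)$.

For the upper bound, we construct a random plan from $\mathbf z$. For each $j$, choose $u_j$ uniformly from $\{0,\dots,2^j-1\}$, and round it down to a multiple $s_j$ of $h_j$. Use the shift $s_j$ in every split into level-$j$ boxes. On a wall $(i,t)$ of such a split, use the level-$j$ approximation (3) of $\mathbf z$ on the layer

$$t'=t-1+u_j-s_j .$$

This layer exists, since $0<t\le\ell-h_j$.

An edge $e=(p,q)$ of this wall can have $z_p\ne\sigma_e$ for two reasons.

*The approximation differs from $\mathbf z$ on layer $t'$.* A given layer serves as $t'$ at level $j$ with probability at most $2^{-j}$. By (3), summed over all layers and directions, the expected number of these errors is $O(\operatorname{Per}(\mathbf z)/\Lambda)$.

*The labeling $\mathbf z$ changes between layers $t-1$ and $t'$.* Charge the error to an edge at which it changes. At level $j$, a given edge lies between such a pair of layers with probability at most $(h_j-1)/2^j\le1/R$. The expected number of these errors is at most $J\operatorname{Per}(\mathbf z)/R\le\operatorname{Per}(\mathbf z)/\Lambda$.

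The right inequality of (5) completes the proof. □

## 4 Efficiency for single MRFs

The running time is now governed by the number of patterns. The next two lemmas are proved in appendices A and B. In both, $\Lambda\ge2$ is a power of two.

**Lemma 2.** *For every $m\ge1$ there is a pattern system of accuracy $\Lambda$ with*

$$\log\Pi=O\big(k\Lambda^mJ^{(m-1)/2}\log^2(\Lambda J)\big).$$

**Lemma 3.** *For $m=3$ there is a pattern system of accuracy $\Lambda$ with $\Pi=(k2^J)^{O(\Lambda^3)}$.*

*Proof of Theorems 1 and 2.* Enlarge the side of the lattice to the next power of two, giving zero potentials to the new nodes and edges. Extend an optimal labeling by reflection to a labeling $\mathbf z$. Its energy is OPT, and (2) gives $\operatorname{Per}(\mathbf z)\le2^DK\cdot\mathrm{OPT}$. Apply Theorem 4 with $\Lambda=\Theta(K/\varepsilon)$ and Lemma 2 or Lemma 3. □

The exponent $(D-2)/2$ has a simple explanation. An interface of finite area can be rough at all $J\approx\log n$ scales. By Pythagoras, however, the *squares* of its slopes at these scales have a bounded sum, so a typical slope is $J^{-1/2}$. Approximating it by flat pieces, each $J^{-1/2}$ times the size of the window, then makes a relative error of about $1/J$ per level. The interface meets a wall in a set of dimension $D-2$, so about $J^{(D-2)/2}$ pieces are needed.

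The lower bound turns this count into an instance. We draw a Max-Cut problem with about $J^{(D-2)/2}$ edges on an interface, using bumps of slope $J^{-1/2}$. It contributes only about $1/J$ of the interface's cost. We then repeat it at $J$ scales on the same interface. The costs of the Max-Cut problems add up to a constant fraction of the total. The slopes add like a martingale, so the area grows by only a constant factor.

## 5 Dynamic MRFs

In a dynamic MRF [18, 19], the potentials change over time. An *update* replaces one table $\mathfrak c_p(\cdot)$ or $\theta_e(\cdot,\cdot)$ by any other, subject to the instance keeping ratio $K$.

**Theorem 5.** *In the settings of Theorems 1 and 2, after preprocessing in time $nT$, a $(1+\varepsilon)$-approximate labeling can be maintained deterministically in worst-case time $T$ per update. The label of any node can be queried in time $O(\log n)$.*

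*Proof.* The boxes and patterns do not depend on the potentials. Each potential enters the formula for $U_0$ at exactly one node. We recompute, bottom-up, the tables of the at most $(J+1)R^{2D}$ boxes containing that node. A query follows the stored minimizing choices from $\mathcal V$ down to the queried node. □

## 6 Conclusions

For the distances handled by Fast-PD, on lattices and with bounded ratio, we have located under ETH the dimension at which polynomial-time approximation schemes cease to exist. We have also determined the exponent of the running time in every higher dimension.

The constants are far too large for practical use. The lower bound relies on a distance that violates the triangle inequality. Whether the bounded-ratio Potts model has a PTAS for $D\ge5$ is left open.

## Appendix A: Proof of Lemma 2 about patterns in every dimension

We first pass from labelings to sets. This step is also used in appendix B. Write $|\cdot|$ for volume and $P(\cdot)$ for Euclidean perimeter in $\mathbb R^m$.

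Given a labeling $z$ of a layer, take $a_0$ from Lemma 1. For $a\ne a_0$, let $Z_a$ be the union of the unit cubes of the nodes with label $a$. Then

$$\sum_{a\ne a_0}P(Z_a)\le(2m+2)\operatorname{Per}(z).\tag{6}$$

Suppose that sets $G_a^j$ approximate $Z_a$. Let $z^j$ give each node the first label $a\ne a_0$ for which $G^j_a$ covers more than half of its unit cube, and the label $a_0$ if there is none. Then

$$\operatorname{dist}(z,z^j)\le2\sum_a|G_a^j\triangle Z_a| .$$

It therefore suffices to achieve, for each $Z=Z_a$,

$$\sum_j2^{-j}|G^j\triangle Z|\le C\,P(Z)/\Lambda,\tag{7}$$

with few possibilities for the sets $G^j_a$ inside a window. A pattern is described by $a_0$ and these sets. They will be unions of $(\Lambda J)^{O(1)}$ explicit polytopes with $O(1)$ facets each, so patterns can be evaluated in the required time.

Fix a nonempty $Z$. Let $\xi$ be a standard Gaussian vector, let $\Phi$ be the normal distribution function, and put $I=\Phi'\circ\Phi^{-1}$. Then $I''=-1/I$. For $t>0$, define

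$$u_t(y)=\Pr[y+t\xi\in Z],\qquad \tau_t=\Phi^{-1}(u_t),\qquad e_t=I(u_t)-\frac{t^2|\nabla u_t|^2}{I(u_t)} .$$

**Lemma A.1.** *The function $\tau_t$ is $1/t$-Lipschitz. For every $y$ there is a unit vector $\nu$ such that, with $L(\xi)=\langle\xi,\nu\rangle+\tau_t(y)$,*

$$\mathbb E\Big[\,|L(\xi)|\cdot\big|1_{L(\xi)>0}-1_Z(y+t\xi)\big|\,\Big]\le e_t(y).$$

*Proof.* Put $v=t\nabla u_t(y)=\mathbb E[\xi\,1_Z(y+t\xi)]$, and choose $\nu$ with $v=|v|\nu$. Both indicators have mean $u_t(y)$. So the expectation in the lemma equals

$$\mathbb E\big[L(\xi)(1_{L(\xi)>0}-1_Z(y+t\xi))\big]=I(u_t)-|v| .$$

In particular $|v|\le I(u_t)$, which is the Lipschitz bound. Finally, $I-|v|\le I-|v|^2/I=e_t$. □

**Lemma A.2.** *Let $\omega>0$ be smooth and bounded, with bounded first and second derivatives. Then $\psi(t)=t^{-1}\int\omega I(u_t)$ satisfies*

$$\psi'(t)=-t^{-2}\int\omega\,e_t+\int(\Delta\omega)\,I(u_t).\tag{8}$$

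*Consequently,*

$$t^{-1}\int I(u_t)\le C\,P(Z)\ \text{ for all }t>0,\qquad \int_0^\infty\!\!\int e_t\,dy\,\frac{dt}{t^2}\le C\,P(Z).\tag{9}$$

*Proof.* We have $\partial_tu=t\Delta u$ and $I'(u)\Delta u=\Delta(I(u))+|\nabla u|^2/I(u)$. Integration by parts gives (8). It is justified by Gaussian decay, since $Z$ is bounded.

For $\omega=1$, (8) shows that $\psi$ is nonincreasing. The Gaussian tail bound gives

$$I(u_t(y))\le C\exp\big(-\operatorname{dist}(y,\partial Z)^2/(Ct^2)\big).$$

The set $\partial Z$ consists of $P(Z)$ unit facets, so its $s$-neighborhood has volume at most $2s(1+2s)^{m-1}P(Z)$. Hence $\psi(0+)\le C\,P(Z)$, and (9) follows. □

*Proof of Lemma 2.* Let $r$ be a power of two with $\Lambda\sqrt J\le r<2\Lambda\sqrt J$. Put $s_j=2^j/r$ and $\eta=J^{-1/2}$.

**Sample points.** By (9), we can choose $t_j\in[s_j,2s_j]$ with $\sum_js_j^{-1}\int e_{t_j}\le C\,P(Z)$. In each dyadic cube $B$ of side $s_j$, choose a point $y_B$ at which $e_{t_j}$ is at most its average over $B$. Write $e_B$ for the value there. Then

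$$\sum_j\sum_B s_j^{m-1}e_B\le C\,P(Z).\tag{10}$$

**Approximation in one cube.** Apply Lemma A.1 at $y_B$. The cube $B$ corresponds to values $|\xi|\le\sqrt m$, where the Gaussian density is bounded below.

Call $B$ *plain* if $|\tau_{t_j}(y_B)|\ge2\sqrt m$. Then $L$ has constant sign on $B$, and $|L|\ge1$ there. Approximate $Z\cap B$ by $B$ or by $\emptyset$, according to this sign. The error is at most $Cs_j^me_B$.

Otherwise call $B$ *mixed*, and approximate $Z\cap B$ by the half-space $L>0$. Treating $|L|\le\eta$ and $|L|>\eta$ separately bounds the error by

$$Cs_j^m(\eta+e_B/\eta).$$

Rescale $B$ to the unit cube and round the coefficients of the half-space to multiples of $1/r$. This preserves the error bound and leaves $r^{O(1)}$ possibilities.

By the Lipschitz bound, $I(u_{t_j})\ge1/C$ throughout a mixed cube. So (9) shows that level $j$ has at most $C\,P(Z)/s_j^{m-1}$ mixed cubes. Together with (10), the contribution to the left side of (7) is at most

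$$\frac Cr\Big(J\eta+\frac1\eta\Big)P(Z)\le C\,P(Z)/\Lambda .$$

**Crowded tiles.** A *tile* is a dyadic cube of side $2^{j+1}$. Call it *crowded* if it contains more than

$$M=C_0\Lambda r^{m-1}\log_2r$$

mixed cubes, where $C_0$ is a large constant. In a crowded tile, we replace the approximation by $\emptyset$. This adds at most $C2^{j(m-1)}$ to the left side of (7).

For a crowded tile with center $c$, use (8) with

$$\omega(y)=\exp\Big(-\sqrt{1+4^{-j}|y-c|^2}\Big).$$

This weight satisfies $|\Delta\omega|\le C4^{-j}\omega$. Gronwall's inequality on $[t_j,2^j]$ gives

$$\psi(t_j)\le C\psi(2^j)+C\int_{t_j}^{2^j}\!\!\int\omega\,e_t\,dy\,\frac{dt}{t^2}.$$

Here $\psi(2^j)\le C2^{j(m-1)}$, because $I\le1$. On the other hand, the mixed cubes give $\psi(t_j)\ge Ms_j^{m-1}/C$. For $C_0$ large, the double integral is therefore at least $2^{j(m-1)}\Lambda\log_2r$.

The weights $\omega$ of all tiles of one level have a bounded sum. Each $t$ belongs to $O(\log r)$ of the intervals $[t_j,2^j]$. By (9), all crowded tiles together add at most $C\,P(Z)/\Lambda$. This proves (7).

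**Counting.** Two plain cubes that share a facet have the same sign, by the Lipschitz bound. So an uncrowded tile is described by three pieces of data:

- the positions of its at most $M$ mixed cubes;
- their rounded half-spaces;
- one sign for each connected component of plain cubes, of which there are at most $2mM+1$.

This takes $O(M\log r)$ bits. A window consists of $2^m$ tiles, and there are at most $k$ labels. Hence $\log\Pi=O(kM\log r)$, as claimed. □

## Appendix B: Proof of Lemma 3 about dimension four

Now $m=3$. A bounded set $F\subset\mathbb R^3$ is a *$\lambda$-minimizer* if

$$P(F)\le P(G)+\lambda|F\triangle G|\quad\text{for all }G .$$

Sets are identified up to null sets, and $\partial F$ denotes the support of the perimeter measure. We use the following facts about such sets [22, Chapters 21, 22, 26, 28].

- A sequence of $\lambda_i$-minimizers with $\lambda_i\to0$ and $0\in\partial F_i$ has a subsequence converging locally to a set that locally minimizes perimeter in all of $\mathbb R^3$. The origin lies on the boundary of the limit, and the cylindrical excess converges.
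- Every such limit is a half-space.
- If the excess at a boundary point at radius $s$, and the product $\lambda s$, are sufficiently small, then $F$ is a subgraph in a cylinder of radius $s/9$. The graph is $C^1$, and its gradient is as small as desired.

**Lemma B.1.** *There is an absolute constant $\rho$, a negative power of two, with the following property. Let $F$ be a $\lambda$-minimizer, and let $B$ be an axis-parallel cube of side $\rho/\lambda$ that meets $\partial F$. Rescale so that $B$ is a unit cube, and let $3B$ be its concentric triple. Then:*

1. *$|F\cap3B|\ge1/C$ and $P(F;3B)\ge1/C$;*
2. *$F\cap B$ or $B\setminus F$ is the part of $B$ below the graph, in a coordinate direction, of a function $\varphi$ with $\|\varphi\|_{W^{2,2}}\le C$.*

*Proof.* Scale so that $\lambda=1$. At all sufficiently small radii, the excess in a suitable direction is small, uniformly over $F$ and its boundary points. Otherwise a blow-up sequence would contradict the first two facts.

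By the third fact, $\partial F$ is a nearly flat graph at a uniform scale. Choose a coordinate axis along which its normal has a component of size at least $1/\sqrt3$. For $\rho$ small, $\partial F$ is near $B$ the graph in that direction of a function $\varphi$. This function is defined over the projection of $3B$ and has a bounded Lipschitz constant. This gives (1).

Compare $\varphi$ with $\varphi+t\chi$ for test functions $\chi$. After rescaling $B$, this yields, in the weak sense,

$$\Big|\operatorname{div}\frac{\nabla\varphi}{\sqrt{1+|\nabla\varphi|^2}}\Big|\le\rho .$$

The equation is uniformly elliptic because $\nabla\varphi$ is bounded. The interior difference-quotient estimate [13, §8.3] gives (2). □

**Lemma B.2.** *The ball $\|\varphi\|_{W^{2,2}}\le C$ on the unit square has an explicit $O(1/J)$-net in $L^2$ of size $2^{O(J)}$. Its members are affine on each of $O(J)$ dyadic squares.*

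*Proof.* Let $\pi_i$ be the orthogonal projection onto the functions that are affine on each dyadic square of side $2^{-i}$, and let $\pi_{-1}=0$. Poincaré's inequality gives $\|\varphi-\pi_i\varphi\|_2\le C4^{-i}$.

Let $i_0$ be least with $4^{i_0}\ge J$. For $i\le i_0$, the increment $(\pi_i-\pi_{i-1})\varphi$ has norm at most $C4^{-i}$ and lies in a space of dimension $3\cdot4^i$. Round its coordinates in an orthogonal basis so that the $L^2$ error is at most $4^{-i_0}2^{i-i_0}$. A volume bound shows that there are at most $(C8^{i_0-i})^{3\cdot4^i}$ possible results.

The total error is $O(4^{-i_0})$. The logarithm of the total count is

$$\sum_{i\le i_0}O\big(4^i(1+i_0-i)\big)=O(J).\qquad\square$$

*Proof of Lemma 3.* Put $\lambda_j=\Lambda2^{-j}$ and $F_a^{-1}=Z_a$. Let $F_a^j$ minimize

$$P(F)+\lambda_j|F\triangle F_a^{j-1}|,\tag{11}$$

and have least volume among the minimizers. Intersecting with the convex hull of the layer does not increase (11), so such a set exists by compactness. By the triangle inequality, it is a $\lambda_j$-minimizer.

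**The errors telescope.** Comparing $F_a^j$ with $F_a^{j-1}$ in (11) gives

$$P(F_a^j)\le P(Z_a),\qquad\sum_j\lambda_j|F_a^j\triangle F_a^{j-1}|\le P(Z_a).$$

It follows that

$$\sum_j2^{-j}|F_a^j\triangle Z_a|\le2\sum_i2^{-i}|F_a^i\triangle F_a^{i-1}|\le2P(Z_a)/\Lambda .\tag{12}$$

**For each $j$, the sets $F_a^j$ are disjoint.** Argue by induction on $j$. Suppose that $F_a^j$ and $F_b^j$ overlap, and remove the overlap from both. The sum of their perimeters does not increase, since

$$P(F\setminus G)+P(G\setminus F)\le P(F)+P(G).$$

The sum of the second terms in (11) does not increase either, since each point lies in at most one of $F_a^{j-1}$ and $F_b^{j-1}$. So both smaller sets are minimizers, which contradicts the choice of least volume.

**Discretization.** Divide space into dyadic cubes of side $s_j=\rho/\lambda_j$. In each cube that meets $\partial F_a^j$, replace the function $\varphi$ of Lemma B.1 by a member of the net from Lemma B.2. Every other cube is full or empty, and is kept as it is. Call the result $G_a^j$.

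By Lemma B.1(1), at most $C\,P(Z_a)/s_j^2$ cubes are changed. Each contributes an error $O(s_j^3/J)$. Hence

$$2^{-j}|G_a^j\triangle F_a^j|\le C\,P(Z_a)/(\Lambda J).$$

Summing over $j$ and using (12) proves (7).

**Counting.** If $F_a^j$ occupies positive volume in a cube $B$, then it occupies a constant fraction of $3B$. By disjointness, this happens for only $O(1)$ labels. So each cube has $(k2^J)^{O(1)}$ possible descriptions. A window contains $O(\Lambda^3)$ cubes, and the lemma follows. □

## Appendix C: Proof of Theorem 3 about dimensions five and higher

We use two known results.

**Gap Max-Cut.** Under ETH there are constants $\Delta$ and $\gamma\in(0,1)$ with the following property. Given a graph $\Gamma$ with $N$ edges and maximum degree $\Delta$, and a number $T_0$, no algorithm distinguishes

$$\operatorname{mc}(\Gamma)\ge T_0\quad\text{from}\quad\operatorname{mc}(\Gamma)\le T_0-\gamma N$$

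in time $\exp(N^{1-\delta})$, for any $\delta>0$. Here mc is the size of a maximum cut. This follows from sparsification [15], the quasi-linear PCP theorem [11], and the linear-size reductions of [25].

**Cube wiring [5].** For $m\ge3$ there is a constant $c$ with the following property. Every perfect matching between $\{1\}\times[a]^{m-1}$ and $\{ca\}\times[a]^{m-1}$ can be realized by vertex-disjoint paths in the grid $[ca]^m$.

We assume that $\Gamma$ has no isolated vertices and that $N$ is large. Constants may now also depend on $\Delta$. The first $m=D-1$ coordinates are called *horizontal*, and the last one *vertical*. Put

$$v^*=133N-\operatorname{mc}(\Gamma).$$

### C.1 The template

Let $r=\Theta(N^{1/(m-1)})$ be even, with a sufficiently large implied constant. The *template* is a weighted subgraph of $\mathbb Z^m\times\{-3,\dots,3\}$. Its vertical coordinate is called the *floor*.

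Horizontal positions are pairs $(i,\iota)$ with $\iota\in[r]^{m-1}$. The positions with $-r\le i<0$ form the *left cube*. Those with $0\le i\le3$ form the *junction*, and those with $4\le i<r+4$ form the *right cube*. Every vertex and every edge of $\Gamma$ has its own index $\iota$. For an edge, the four junction positions on floor 0 are named $x,p,q,x'$, in this order.

The template has the following parts.

- **Wires.** Each vertex $v$ has a tree on floor 0. It crosses the junction along the straight line with the index of $v$. Its only other junction nodes are the $x$-nodes of the edges whose first end is $v$, and the $x'$-nodes of those whose second end is $v$.
- **The roof.** This consists of the whole left cube on floor 3, with all its grid edges. For each edge of $\Gamma$, it continues in a straight line across the junction. From that line, it descends to floor 1 above $p$ and above $x'$.
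- **Feet.** These are vertical paths from floor $-3$ to floor $-1$, below each $x$ and each $q$.

Outside the junction, we require different wires to be at $\ell_\infty$-distance at least 3. We also require them to avoid all faces of the two cubes except those next to the junction. To arrange this, use cube wiring in each cube to bring the endpoints belonging to each vertex to consecutive positions on a Hamiltonian path of the far face. Join them along that path, dilate by 3, and add a margin. In the junction, all edges of the template are parallel to the first axis or vertical.

All edges introduced so far are *heavy*. Their weight is a large constant $B$. For each edge of $\Gamma$, we add seven *contacts*:

| contact | $x$–$p$ | $p$–roof | $x'$–$q$ | $q$–foot | $p$–$q$ | $x$–foot | $x'$–roof |
|---|---|---|---|---|---|---|---|
| weight | 13 | 13 | 13 | 13 | 2 | 10 | 10 |

The allowed labels are $\{0,2,3\}$ at $p$, $\{0,1,3\}$ at $q$, and $\{0,3\}$ at all other nodes.

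Suppose that the feet have label 0 and the roof has label 3. The two weight-13 contacts of $p$ are then minimized by $p=2$ if $x=0$, and by $p=3$ if $x=3$. Those of $q$ are minimized by $q=0$ if $x'=0$, and by $q=1$ if $x'=3$. Any other choice costs at least 13 more and saves at most 12 on the contact $p$–$q$. So the minimum cost of the seven contacts is as follows:

| $(x,x')$ | $(0,0)$ | $(3,3)$ | $(0,3)$ | $(3,0)$ |
|---|---|---|---|---|
| cost | $65+8+60$ | $65+8+60$ | $130+2$ | $12+120$ |

This equals $133-[x\ne x']$. With each wire labeled uniformly, the minimum cost of the template is therefore $v^*$. A template labeled entirely 0, or entirely 3, costs nothing.

A *stack* consists of any number of copies of the template, possibly none, placed one above another. Heavy vertical paths, called *risers*, join the roof nodes above $x$ and $q$ in each copy to the corresponding feet of the next copy. The lowest risers start at nodes fixed to 0, and the highest end at nodes fixed to 3. So there are $2N$ columns of risers.

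Heavy edges may be subdivided. Each end of a contact may also be joined to its template node by a heavy path.

**Lemma C.1.** *If the constant $B$ is large enough, every allowed labeling of a stack costs at least $v^*$.*

*Proof.* Let $X$ be the number of heavy edges whose ends have different labels. They cost at least $BX$. If there are no copies, then $X\ge2N$, and we are done.

Otherwise, give each connected component of heavy edges a representative label:

- for a wire, or a node $p$ or $q$, the label of one of its template nodes;
- for a roof, with the risers and feet above it, the label given by Lemma 1 for its cube;
- for the components attached to the bottom, the label 0.

Consider all ends of contacts, together with the top ends of the highest risers. At most $C_1X$ of them differ from their representative, where $C_1$ does not depend on $B$. For wires and for $p,q$, this holds because each component has $O(1)$ such ends. For a roof it follows from Lemma 1, since these ends hang from one facet of the cube, in disjoint trees with $O(1)$ ends each. The bottom components are single paths.

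Take $B\ge133C_1$. If the top roof has representative 0, then $C_1X\ge2N$, and the cost exceeds $v^*$.

Otherwise some copy has representative 0 on its feet and 3 on its roof. Evaluated at the representatives, its contacts cost at least $v^*$. Each end that differs from its representative lowers this by at most $13\cdot6=78$. The total cost is thus at least $v^*-78C_1X+BX\ge v^*$. □

### C.2 Cells and sheets

The *unit cell* is $[0,2r^2+4)^m$. Divide its first axis into $r$ intervals of length $r$, then four of length 1, then $r$ more of length $r$. On every other axis, use the first $r$ intervals of length $r$. Each horizontal position of the template now corresponds to a *block*. The part of the cell over the four short intervals is its *slab*.

For $y$ outside the slab, let $\operatorname{dist}_v(y)$ be the $\ell_\infty$-distance from $y$ to the blocks of wire $v$ on the same side of the slab. Put

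$$g_v(y)=2\max\{0,\,1-\operatorname{dist}_v(y)/r\}.$$

Extend $g_v$ across the slab by linear interpolation along the first axis, and let $g=\sum_vg_v$. Outside the slab, the sets where the different $g_v$ are positive are disjoint.

For any choice of signs, $f=\sum_v\pm g_v$ is Lipschitz, vanishes on the boundary of the cell, and satisfies $|f|\le2$. Its gradient is $O(1/r)$ outside the slab and $O(1)$ inside it. The slab is an $O(r^{-2})$ fraction of the cell. Hence

$$\text{the mean of }|\nabla f|^2\text{ over the cell is }O(r^{-2}).\tag{13}$$

Let $J=\lfloor\alpha r^2\rfloor$, where $\alpha>0$ is a small constant chosen later, and put $\tau_j=r^{3j}$. For $1\le j\le J$, the *level-$j$ cells* are obtained by tiling space with unit cells and dilating by $\tau_j$. Extend $f$ and $g$ periodically, and set

$$f_j(y)=\tau_jf(y/\tau_j),\qquad g_j(y)=\tau_jg(y/\tau_j).$$

Let $\Omega$ be one level-$J$ cell, with side $\ell$. Our lattice is the set of integer points of $\Omega\times[-\ell/2,\ell/2)$.

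The cell $\Omega$ is *live*. A level-$(j-1)$ cell inside a live level-$j$ cell is live if:

1. it misses the slab of that cell;
2. $g_j$ is affine on it;
3. on it, $g_j$ is either identically 0 or everywhere at least $20\tau_{j-1}$.

These conditions fail for only an $O(r^{-2})$ fraction of the subcells. To see this, work in the scale of the unit cell. Outside the slab, a block has side $r$, and a subcell has side $O(1/r)$. In each block, $g$ is affine away from $O(1)$ hyperplanes. It is either identically zero there, or at least $2/r$ times the distance to the boundary of the block. So failures occur only within distance $O(1/r)$ of the slab, of these hyperplanes, or of block boundaries.

For $\alpha$ small, the live cells of every level therefore cover at least half of $\Omega$.

The *sheets* of a live level-$j$ cell $Q$ are the distinct affine functions $\sum_{i>j}\pm g_i$ on $Q$. Their slopes are $O(J/r)=O(r)$.

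Two sheets are at least $32\tau_j$ apart everywhere on $Q$. Indeed, let $i$ be the largest level at which their terms differ. That level contributes at least $40\tau_{i-1}$, and the smaller levels cancel at most $8\tau_{i-1}$ of it.

Call a sheet *gentle* if all its partial derivatives have absolute value at most $1/2$.

### C.3 The instance

Let $A$ be a gentle sheet of a live level-$j$ cell $Q$. Put $\hat A(y)=\lfloor A(\hat y)\rfloor$, where $\hat y$ is $y$ with its first coordinate rounded up to an even integer. The function $\hat A$ changes by at most 1 between adjacent columns. It does not change across a block boundary in the first direction, since these boundaries lie at even coordinates.

The template node with block $b$ and floor $\kappa$ gets the *brick*

$$\{(y,t):\ y\in b,\ \ \kappa\tau_j\le t-\hat A(y)<(\kappa+1)\tau_j\}.$$

**Lemma C.2.** *All bricks, over all live cells and their gentle sheets, are disjoint. Each column lies over the slab of at most one live cell.*

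*Proof.* The second claim holds because live subcells miss the slab. Bricks of different sheets of the same cell are disjoint because the sheets are far apart.

Now consider a brick of a smaller live cell inside $Q$. It lies outside the slab of $Q$. Its heights are within $O(\tau_{j-1}+r)<\tau_j/4$ of $A+g_j$ or $A-g_j$, for some sheet $A$ of $Q$. So it is far from the bricks of the other sheets of $Q$.

Outside the slab, the bricks of $A$ itself have relative heights in two ranges. One is $[0,\tau_j)$, which occurs only where $g_j=2\tau_j$. The other is $[3\tau_j,4\tau_j)$, and $g_j\le2\tau_j$ everywhere. Both ranges are therefore missed. □

A brick of a $p$-node allows the labels $\{0,2,3\}$, and a brick of a $q$-node allows $\{0,1,3\}$. The bottom layer of the lattice allows only 0, and the top layer only 3. All other nodes allow $\{0,3\}$. Allowed labels cost zero. Forbidden labels cost more than the sum of the maxima of all pairwise terms.

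For each live cell $Q$, we draw a random stack in the lattice, with one copy for each gentle sheet. Choose $\xi$ uniformly in $[0,1)^D$, and work in the sheared coordinates $(y,t-\hat A(y))$. Place every template node at relative position $\xi$ in its brick, rounded down, and draw the template edges as straight paths.

Where $\hat A$ changes along a horizontal path, insert one vertical edge. At least one of the two possible columns for this edge keeps the path inside its bricks, and we use that column. For a contact, the single lattice edge between the two bricks gets the contact weight, and the rest of the path is heavy. No inserted edge is needed at that crossing. Finally, add the risers as vertical paths.

Write $\operatorname{cost}_Q(\mathbf x)$ for the cost of this stack under a labeling $\mathbf x$. For $Q$ of level $j$, put

$$\mu_Q=\tau_j(r\tau_j)^{m-1}.$$

This is the size of a cross-section of any brick, perpendicular to any template edge at its node. So a given lattice edge is used by a given copy, or by the risers of $Q$, with probability $O(1/\mu_Q)$. Define

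$$\operatorname{load}(e)=\sum_{Q\text{ live}}\mu_Q\,\mathbb E_\xi[\text{weight that the stack of }Q\text{ puts on }e].$$

By Lemma C.2, only one copy and one family of risers can use $e$. Hence $\operatorname{load}(e)=O(B)$.

Give $e$ the weight $w_e=1+\lfloor W\operatorname{load}(e)\rfloor$, where $W$ is a constant chosen later. The weights are integers bounded by a constant $W_0$. They can be computed in time $n^{O(1)}$, since at most $n$ values of $\xi$ need to be considered.

Every allowed labeling satisfies

$$0\le E(\mathbf x)-W\sum_Q\mu_Q\,\mathbb E_\xi\operatorname{cost}_Q(\mathbf x)\le6\operatorname{Per}(\mathbf x).\tag{14}$$

Put $S=\sum_Q\mu_Q$. We have $N\mu_Q=\Theta(|Q|/r^2)$, and the live cells cover at least half of $\Omega$ at each of the $J$ levels. Therefore

$$NS=\Theta(\alpha)\,|\Omega|.\tag{15}$$

### C.4 The optimum of the instance

**Lemma C.3.** *The constants $\alpha$ and $W$ can be chosen so that*

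$$WS\,v^*\le\mathrm{OPT}\le WS\,(v^*+\gamma N/2).$$

*Proof.* The lower bound follows from (14) and Lemma C.1.

For the upper bound, fix a labeling of the template of cost $v^*$, with feet 0, roof 3, and uniformly labeled wires. Define $f$ by taking $+g_v$ when wire $v$ has label 0, and $-g_v$ when it has label 3. Let $\tilde f_j$ equal $f_j$ on live level-$j$ cells, and zero elsewhere. Put

$$H_j=\sum_{i>j}\tilde f_i,\qquad h=H_0 .$$

These functions are Lipschitz, since $f$ vanishes on cell boundaries. On a live level-$j$ cell $Q$, the function $H_j$ is one of the sheets of $Q$. We call it the *true sheet*.

**The slopes are orthogonal.** On such a cell, $\nabla H_j$ is constant and $\int_Q\nabla f_j=0$. So the cross terms vanish, and (13) gives

$$\int_\Omega|\nabla H_j|^2=\sum_{i>j}\int_\Omega|\nabla\tilde f_i|^2\le C\alpha|\Omega|\qquad(0\le j\le J).\tag{16}$$

By Markov's inequality at each level, the cells whose true sheet is not gentle account for at most a $C\alpha$ fraction of $S$.

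**The labeling.** For $\zeta\in[0,1)^m$, give $(y,t)$ the label 0 if $t<h(y+\zeta)$, and the label 3 otherwise. Two adjacent columns then differ at no more than $1+|h(y+\zeta)-h(y'+\zeta)|$ heights. Averaging over $\zeta$ and using (16), we can fix $\zeta$ so that the perimeter is at most

$$C|\Omega|+C\int_\Omega|\nabla h|=O(|\Omega|).$$

Next, consider each live cell whose true sheet is gentle. Relabel the junction bricks of the copy on that sheet according to the fixed labeling of the template. There are $O(N)$ such bricks, each with $O(\mu_Q)$ boundary edges. By (15), the resulting labeling $\mathbf x$ still has $\operatorname{Per}(\mathbf x)=O(|\Omega|)$. It uses only allowed labels.

**The cost of each stack.** Let $Q$ be live, of level $j$. By Lemma C.2, the relabelings made for other cells touch neither the bricks of $Q$ nor its risers. On $Q$ we have

$$h=H_j+f_j+O(\tau_{j-1}),$$

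with no error term over the slab or when $j=1$. The rounding in $\hat A$ and the offset $\zeta$ change heights by only $O(r)$. Since $|f_j|\le2\tau_j$, all copies below the true sheet are entirely 0, and all copies above it are entirely 3.

Suppose that the true sheet is gentle. Over the blocks of a wire outside the slab, $f_j=2\tau_j$ if the wire has label 0, and $f_j=-2\tau_j$ if it has label 3. So the bricks of that wire have the correct label. The roof lies above $h$, and the junction bricks were set explicitly. The risers below this copy are labeled 0, and those above it are labeled 3. Thus $\operatorname{cost}_Q(\mathbf x)=v^*$ for every $\xi$.

If the true sheet is not gentle, each column of risers is cut once, and nothing else in the stack is cut. Then $\operatorname{cost}_Q(\mathbf x)=12BN$.

Substituting into (14) gives

$$E(\mathbf x)\le WS\,(v^*+C\alpha BN)+C|\Omega| .$$

First choose $\alpha$ so that $C\alpha B\le\gamma/4$. Then, using (15), choose $W$ so that $C|\Omega|\le WS\gamma N/4$. □

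*Proof of Theorem 3.* Put $\varepsilon_0=\gamma/300$. If $\operatorname{mc}(\Gamma)\ge T_0$, Lemma C.3 shows that a $(1+\varepsilon_0)$-approximate labeling has energy strictly below

$$WS\,(133N-T_0+\gamma N).$$

If $\operatorname{mc}(\Gamma)\le T_0-\gamma N$, every labeling has at least this energy. So an approximation algorithm distinguishes the two cases.

Since $r=\Theta(N^{1/(D-2)})$, the size of the lattice satisfies

$$\log n=O(J\log r)=O\big(N^{2/(D-2)}\log N\big).$$

For $D\ge5$, the instance is therefore built in time $\exp(O(N^{2/3}\log N))$. An algorithm with running time $\exp((\log n)^{(D-2)/2-\delta})$ would then solve Gap Max-Cut in time $\exp(N^{1-\delta'})$ for some $\delta'>0$. This contradicts ETH. □
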